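# A short convergence proof and the sharp iteration bound for a nonlinear-relaxation algorithm for sum-of-linear-ratios problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zhang, Gao, Qiao and Sun proposed a branch-and-bound algorithm for minimizing a sum of $p$ linear ratios with positive denominators over a polytope. They stated a convergence theorem and an iteration bound for it. Assuming, as they do, that subproblems are solved exactly, we first prove the convergence theorem at full strength in a few lines, without their equivalent problem. Secondly, we replace their volume argument by a three-sentence count of the levels of a binary tree. The resulting bound differs from the printed one, and necessarily so, because the printed bound is false. It allows 353 iterations on a two-variable instance that takes 511, and no iterations on instances that take arbitrarily many. Finally, when ties between edges are broken by least index, we show that our bound is attained for every $p\ge2$, all positive initial edge lengths and every stopping width.

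**Keywords:** global optimization; sum of ratios; branch and bound; worst-case complexity

**Mathematics Subject Classification:** 90C32, 90C26

## 1. Introduction

This paper concerns the problem

$$
(\mathrm{SLR})\qquad V=\min_{x\in X}\ \varphi(x),\qquad \varphi(x)=\sum_{i=1}^{p}\frac{c_i^\top x+d_i}{e_i^\top x+f_i},
$$

where $p\ge2$, the polyhedron $X=\{x\in\mathbb R^n: Ax\le b\}$ is nonempty and bounded, and all denominators are positive on $X$. A point $x\in X$ is *$\epsilon$-optimal* if $\varphi(x)\le V+\epsilon$.

One ratio can be minimized by linear programming [1], but SLR is NP-hard in general [2]. Branch-and-bound methods for it differ mainly in the relaxation used and in the dimension of the space they subdivide. Jiao and Ma [3] and Jiao and Shang [4] branch in an image space with linear relaxations. Shen et al. [5] branch in dimension $p-1$ with a second-order cone relaxation. Zhang et al. [6] work in the same dimension with another conic relaxation, and call their algorithm SOCPRBBRA.

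Two theorems make up the analysis of SOCPRBBRA. Let $W_1,\dots,W_{p-1}$ be the edge lengths of the initial rectangle, and let $\delta$ be the stopping width defined in (2.2) below. Theorem 3 of [6] says that the algorithm stops with an $\epsilon$-optimal point once the selected rectangle has no edge longer than $\delta$. Theorem 4 of [6] says that the number $K$ of iterations satisfies

$$
K\le\lfloor B\rfloor,\qquad B=\prod_{i=1}^{p-1}\frac{W_i}{\delta}. \tag{1.1}
$$

We prove the first statement in full (Theorem 1). **The second cannot be proved as printed, because it is false**, even if $B$ is multiplied by a constant when $p=3$ (Section 3). The volume comparison in [6, (2.20)] bounds $K$ from below, whereas an upper bound is needed. In its place we prove

$$
K\le 2^D-1,\qquad D=\sum_{i=1}^{p-1}\min\{k\in\mathbb Z_{\ge0}: W_i\le2^k\delta\} \tag{1.2}
$$

(Theorem 2). No smaller function of the $W_i$ and $\delta$ is a valid bound (Theorem 3). For $p=2$, moving the branching point makes (1.1) true (Proposition 1).

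The simplification comes from writing the relaxation so that its objective is $\varphi$ minus a sum of errors, and its constraints are upper bounds on those errors. The equivalent problem of [6], its equivalence theorem, the lifting of points to it and the volume computation are then unnecessary. One invariant handles pruning, region reduction and both stopping tests together. No result of [6] is assumed.

The algorithm is due to [6], as is the error estimate, which appears there as (2.10) and is rederived here. Counting the levels of a bisection tree is a standard device; as we recall them, the complexity bounds of [3, 4] are of this type, for other relaxations. The product of ceilings in Proposition 1 has the form that we recall from Luo et al. [7] for quadratic programs. The accumulation of rectangles near minimizers, which our examples exploit, is the cluster effect of [8, 9]. We know of no earlier correction of (1.1).

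Section 2 describes the algorithm and proves the theorems. Section 3 gives the counterexamples, and Section 4 concludes.

## 2. Theoretical framework

### 2.1. The relaxation

Put $q=p-1$. Unless stated otherwise, indices run from $1$ to $q$. Let $r_1,\dots,r_p$ be the ratios in $\varphi$, and let

$$
s_i(x)=\frac{e_i^\top x+f_i}{e_p^\top x+f_p}>0 .
$$

Let $[\underline\eta_i,\overline\eta_i]$ and $[\underline\varsigma_i,\overline\varsigma_i]$ be the ranges of $r_i$ and $s_i$ on $X$. Fix numbers $\alpha_i>0$. The choice made in [6] is

$$
\alpha_i=(\overline\eta_i-\underline\eta_i)/(\overline\varsigma_i-\underline\varsigma_i), \tag{2.1}
$$

but Theorems 1 and 2 hold for any positive values. Define

$$
g_i=r_i+\alpha_is_i,\qquad h=r_p-\sum_i\alpha_is_i,\qquad H_0=\prod_i\big[\underline\eta_i+\alpha_i\underline\varsigma_i,\ \overline\eta_i+\alpha_i\overline\varsigma_i\big].
$$

Then $\varphi=h+\sum_ig_i$, and $g=(g_1,\dots,g_q)$ maps $X$ into $H_0$. Let $W_i$ be the edge lengths of $H_0$. For a tolerance $\epsilon>0$, set

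$$
N=\sum_i\frac1{\alpha_i\underline\varsigma_i},\qquad \delta=4\sqrt{\epsilon/N}. \tag{2.2}
$$

On a rectangle $H=\prod_i[l_i,u_i]$ with edge lengths $w_i=u_i-l_i$, the relaxation of [6] minimizes $h(x)+\sum_i\mu_i$ over $(x,\mu)\in X\times H$ subject to

$$
\Big(\sqrt{\alpha_i}\,s_i(x)-\frac{\mu_i}{2\sqrt{\alpha_i}}\Big)^2+r_i(x)s_i(x)\le\frac{(l_i+u_i)\mu_i-l_iu_i}{4\alpha_i}\qquad\text{for all } i.
$$

Expanding the square and dividing by $s_i(x)$ puts this problem in the form

$$
\mathrm{NLRP}(H)\quad
\begin{cases}
\min\ \ \varphi(x)-\displaystyle\sum_i\big(g_i(x)-\mu_i\big)\\[2mm]
\text{s.t. }\ g_i(x)-\mu_i\le\dfrac{(\mu_i-l_i)(u_i-\mu_i)}{4\alpha_is_i(x)}\ \text{ for all } i,\quad x\in X,\ \mu\in H.
\end{cases}
$$

Write $LB(H)$ for its value, with $LB(H)=+\infty$ if it is infeasible. Otherwise the feasible set is compact, and $(x^H,\mu^H)$ denotes the minimizer found. As in [6], subproblems are solved exactly. Their conic reformulation plays no part in the proofs.

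### 2.2. The algorithm

Let $\hat h=\min_Xh$. The following is SOCPRBBRA, with its selection and stopping steps merged. We read the assignment "$LB^0=\varphi(\hat x)$" in Step 0 of [6] as a misprint for $UB^0=\varphi(\hat x)$.

**Step 0. (Initialization).** Solve $\mathrm{NLRP}(H_0)$. Set $x^v=x^{H_0}$, $UB=\varphi(x^v)$ and $\Xi=\{H_0\}$.

**Step 1. (Selection and termination).** If $\Xi=\emptyset$, stop. Otherwise select $H\in\Xi$ with least $LB(H)$, and stop if $UB-LB(H)\le\epsilon$. On stopping, output $x^v$.

**Step 2. (Subdivision).** Remove $H$ from $\Xi$ and cut it at the midpoint of a longest edge.

**Step 3. (Reduction).** In each half, replace every $u_i$ by $\min\{u_i,\ UB-\hat h-\sum_{j\ne i}l_j\}$. Discard the half if it becomes empty.

**Step 4. (Pruning and updating).** For each remaining half $G$, solve $\mathrm{NLRP}(G)$. If $UB-LB(G)>\epsilon$, store $G$ in $\Xi$, and if moreover $\varphi(x^G)<UB$, set $x^v=x^G$ and $UB=\varphi(x^G)$. Then return to Step 1.

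As in [6], the number $K$ of iterations is the number of subdivisions.

Step 3 lengthens no edge. It also never removes a point $g(x^*)$ with $x^*$ optimal, since if this point lies in the rectangle being reduced, then

$$
g_i(x^*)=V-h(x^*)-\sum_{j\ne i}g_j(x^*)\le UB-\hat h-\sum_{j\ne i}l_j. \tag{2.3}
$$

### 2.3. Convergence and complexity

**Theorem 1** (Theorem 3 of [6]). *If the rectangle selected in Step 1 has no edge longer than $\delta$, the algorithm stops. Whenever it stops, $x^v$ is $\epsilon$-optimal.*

*Proof.* Every stored rectangle $H$ satisfies $UB\le\varphi(x^H)$. Since $(\mu_i-l_i)(u_i-\mu_i)\le w_i^2/4$, a selected rectangle with all $w_i\le\delta$ satisfies

$$
UB-LB(H)\le\sum_i\big(g_i(x^H)-\mu_i^H\big)\le\sum_i\frac{\delta^2}{16\alpha_i\underline\varsigma_i}=\epsilon ,
$$

so the algorithm stops.

Suppose it stops with $UB>V+\epsilon$. As $UB$ never increases, this inequality held throughout. Fix an optimal $x^*$. If $g(x^*)\in H$, then $(x^*,g(x^*))$ is feasible for $\mathrm{NLRP}(H)$, so $LB(H)\le V<UB-\epsilon$. By this and (2.3), Steps 2–4 never lose the point $g(x^*)\in H_0$. Thus at every visit to Step 1, the list $\Xi$ contains a rectangle with $LB(H)<UB-\epsilon$. Neither stopping test can then succeed, a contradiction. □

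For a rectangle $H$, let

$$
\nu(H)=\sum_i\min\{k\in\mathbb Z_{\ge0}:w_i\le2^k\delta\}.
$$

This is the number of halvings needed to bring all edges down to at most $\delta$, and $\nu(H_0)=D$.

**Theorem 2** (corrected Theorem 4 of [6]). *The algorithm returns an $\epsilon$-optimal point after at most $2^D-1$ iterations.*

*Proof.* By Theorem 1, only edges longer than $\delta$ are halved, and a point returned is $\epsilon$-optimal. Each subdivision therefore lowers the nonnegative integer $\nu$ by one, and reduction cannot raise it. So the subdivided rectangles lie at depths $0,\dots,D-1$ of a binary tree, and there are at most $2^D-1$ of them. □

**Remark 1.** At most $2K+1\le2^{D+1}-1$ relaxations are solved. Also,

$$
K<2^D\le\prod_i\max\{1,\,2W_i/\delta\}.
$$

Hence $K<2^{p-1}B$ if all $W_i\ge\delta/2$, and the order $O(\epsilon^{-(p-1)/2})$ claimed in [6] for a fixed instance is correct. If every $W_i/\delta$ belongs to $\{1,2,4,\dots\}$, then $2^D=B$ and (1.1) itself follows.

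### 2.4. Sharpness of the bound

This subsection is not needed for Theorems 1 and 2. It shows that Theorem 2 cannot be strengthened. For positive numbers $a_i,\beta_i$, consider

$$
\min\ \sum_i\frac{-a_iz_i}{a_i+y_i}+\frac{z_1+\dots+z_q}{1}\qquad\text{s.t.}\quad 0\le y_i\le\beta_i,\quad 0\le z_i\le\beta_i . \tag{2.4}
$$

This is an instance of SLR in the variables $x=(y,z)$. Its objective equals $\sum_iy_iz_i/(a_i+y_i)$, so $V=0$. The range of $r_i$ is $[-\beta_i,0]$, and that of $s_i=a_i+y_i$ is $[a_i,a_i+\beta_i]$. Rule (2.1) therefore gives

$$
\alpha_i=1,\qquad H_0=\prod_i[a_i-\beta_i,\,a_i+\beta_i],\qquad W_i=2\beta_i,\qquad N=\sum_i\frac1{a_i}.
$$

**Lemma 1.** *On (2.4) with rule (2.1), Step 3 removes nothing. Moreover, every generated rectangle that satisfies*

$$
w_j^2>16(a_j+\beta_j)\,\epsilon\quad\text{for some } j \tag{2.5}
$$

*is subdivided before the algorithm stops.*

*Proof.* For $v\in H_0$, define $x(v)\in X$ by

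$$
y_i=\max\{v_i-a_i,0\},\qquad z_i=\max\{a_i-v_i,0\}.
$$

Since $y_iz_i=0$, the point $x(v)$ is optimal and $g_i(x(v))=a_i+y_i-z_i=v_i$. By (2.3), Step 3 removes no point of $H_0$.

Let $H\subseteq H_0$ satisfy (2.5), let $\mu$ be its centre, and put $\tau=w_j^2/(16(a_j+\beta_j))>\epsilon$. Obtain $v$ from $\mu$ by adding $\tau$ to the $j$th coordinate. As $w_j\le2\beta_j$, we have $\tau\le w_j/8$, so $v\in H$.

The pair $(x(v),\mu)$ is feasible for $\mathrm{NLRP}(H)$. Indeed, the left side of the $i$th constraint is zero for $i\ne j$, and the $j$th constraint reads $\tau\le w_j^2/(16s_j(x(v)))$, which holds because $s_j\le a_j+\beta_j$. The value of this pair is $-\tau$. Since $UB\ge0$, we have $UB-LB(H)\ge\tau>\epsilon$ at all times. So $H$ is stored, and the algorithm cannot stop while $H\in\Xi$. □

**Theorem 3.** *Use rule (2.1), and break ties between longest edges by least index. Let $p\ge2$, and let $W_1,\dots,W_{p-1},\delta$ be any positive numbers. There are an instance of SLR and a tolerance $\epsilon>0$, with these edge lengths and this stopping width, for which $K=2^D-1$.*

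*Proof.* Take (2.4) with $\beta_i=W_i/2$ and $\epsilon=N\delta^2/16$. If $D=0$, any $a_i$ will do, so let $D\ge1$.

Step 3 is inactive. Hence all rectangles of a given depth have the same edge lengths, and these do not depend on the $a_i$. While $\nu>0$, halving a longest edge lowers $\nu$ by exactly one. At depth $D-1$, therefore, some edge $j$ has length $\omega>\delta$, and $w_j\ge\omega$ at all smaller depths.

Choose $a_j=t$ and $a_i=t^2$ for $i\ne j$. As $t\to\infty$,

$$
16(a_j+\beta_j)\epsilon=\delta^2(t+\beta_j)\Big(\frac1t+\frac{q-1}{t^2}\Big)\longrightarrow\delta^2<\omega^2 .
$$

For large $t$, every rectangle of depth less than $D$ thus satisfies (2.5). By Lemma 1 and induction on depth, all $2^D-1$ of them are generated and subdivided. Theorem 2 gives equality. □

**Remark 2.** Take all $W_i=(1+\theta)2^k\delta$ with $0<\theta\le1$. Theorem 3 gives $K=2^{q(k+1)}-1$, while $B=(1+\theta)^q2^{qk}$. Letting $k\to\infty$ and $\theta\to0$ shows that the factor $2^{p-1}$ in Remark 1 cannot be lowered.

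### 2.5. A modified branching rule

The loss in Remark 2 comes from cutting at midpoints.

**Proposition 1.** *Modify Step 2 to cut a longest edge $[l_j,u_j]$ at $l_j+\delta\lfloor m_j/2\rfloor$, where $m_j=\lceil w_j/\delta\rceil$. Then Theorem 1 still holds, and*

$$
K\le\prod_i\max\{1,\lceil W_i/\delta\rceil\}-1 .
$$

*In particular, the modified algorithm satisfies (1.1) when $p=2$.*

*Proof.* The proof of Theorem 1 does not use the position of the cut. So a subdivided rectangle has $m_j\ge2$, and the cut is interior.

Put $M(H)=\prod_i\max\{1,\lceil w_i/\delta\rceil\}$. The cut splits $m_j$ into the positive integers $\lfloor m_j/2\rfloor$ and $\lceil m_j/2\rceil$. Hence the values of $M$ on the two pieces add up to $M(H)$, and reduction cannot raise them. By induction on $M(H)$, the rectangle $H$ and its descendants undergo at most $M(H)-1$ subdivisions in total.

For $p=2$, the bound is $\max\{1,\lceil B\rceil\}-1\le\lfloor B\rfloor$. □

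## 3. Numerical examples

Both examples use the unmodified algorithm with rule (2.1). The tolerance is $\epsilon=4^{-k}\cdot10^{-6}$ with $k\in\mathbb Z_{\ge0}$, so $k=0$ gives the tolerance of the experiments in [6]. The iteration counts are proved rather than measured, and they do not depend on how ties are broken.

**Problem 1** ($p=2$).

$$
\min\ \frac{-2z}{2+y}+z\qquad\text{s.t.}\quad 0\le y\le1,\quad 0\le z\le1 .
$$

This is (2.4) with $a_1=2$ and $\beta_1=1$. Here $W_1=2$ and $N=1/2$, so $B=250\sqrt2\cdot2^k$ and $D=9+k$. An interval of depth at most $8+k$ has length $w_1\ge2^{-7-k}$. Since $48\cdot2^{14}=786432<10^6$, it satisfies $w_1^2>48\epsilon$, which is (2.5). Lemma 1 and Theorem 2 give

$$
K=2^{9+k}-1>B .
$$

Thus (1.1) fails on one fixed instance for arbitrarily small tolerances.

**Problem 2** ($p=3$). Take (2.4) with $a_1=a_2=2$, $\beta_1=1$ and $\beta_2=\epsilon$. Then $W_1=2$, $W_2=2\epsilon$ and $N=1$, so

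$$
B=\frac{2\cdot2\epsilon}{16\epsilon}=\frac14 .
$$

Also $W_1/\delta=500\cdot2^k$ and $W_2<\delta$, so $D=9+k$. Because $2^{-7-k}>2\epsilon$, the first edge is the unique longest edge at all depths up to $8+k$. It satisfies (2.5) there, exactly as in Problem 1. Hence again $K=2^{9+k}-1$.

So $K$ is unbounded while $B=1/4$, and no constant multiple of $B$ is a valid bound. No change of branching rule restores (1.1) here either, since it allows no iteration and the stopping test already fails at $H_0$.

**Table 1.** The two bounds and the true number of iterations for $\epsilon=10^{-6}$.

| Instance | Printed bound (1.1) | Bound (1.2) | Iterations |
|---|---|---|---|
| Problem 1 | 353 | 511 | 511 |
| Problem 2 | 0 | 511 | 511 |

## 4. Conclusions

With exact subproblem solutions, the convergence theorem of [6] follows from the constraints of the relaxation and from tracking the single point $g(x^*)$. A depth count then gives at most $2^D-1$ iterations. The iteration bound printed in [6] is false, although its order in $\epsilon$ is correct. With ties broken by least index, $2^D-1$ is the exact worst case in terms of the initial edge lengths and the stopping width. These results concern worst-case counts and do not bear on the computational comparisons reported in [6].
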